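# The Cost of Serialising Parallel Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel revision by a set of sentences is known to differ, in its effect on later revisions, from serial revision by their conjunction. We ask whether it also differs from every *sequence* of serial revisions. In a finite propositional language, and for input sets with a contingent conjunction, we prove a representation theorem. A change of plausibility order satisfies the conjunction principle and Delgrande & Jin's postulates PC3 and PC4 exactly when it results from some sequence of Darwiche–Pearl revisions by negation-free compounds of the inputs, their conjunction included. We then determine how long the sequence must be, in the worst case over all finite languages. For $n$ inputs the answer is the $n$th Dedekind number minus two, which is doubly exponential. For Chandler & Booth's TeamQueue operators it is exactly $2^n$ when $n\ge3$. If negation is allowed, the general doubly exponential cost falls to either $2n-1$ or $2n$.

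## 1 Introduction

An agent may receive several pieces of information one after another, or all at once. Belief revision theory models the first situation by "serial" revision and the second by "parallel" revision. Delgrande & Jin [2012] argued that the second needs a theory of its own, since an agent who revises by $\{A,B\}$ and an agent who revises by $A\wedge B$ should respond differently on later learning $\neg B$. They proposed postulates for the new operation. Chandler & Booth [2025b] recovered the most plausible of these from a construction that revises by each input separately, combines the results by "TeamQueue" aggregation, and finally revises by the conjunction.

Delgrande & Jin's argument shows that one serial revision by the conjunction will not do. It leaves open whether several serial revisions might. Can a parallel revision take an agent anywhere that she could not have reached by hearing the same material one sentence at a time? If not, what must she be told, and how long will it take?

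We have not found these questions addressed. In their work on contraction, Chandler & Booth [2025a] set aside the idea of *defining* parallel change as a sequence of changes by the individual inputs, because the outcome depends on their order. That does not tell us whether a given parallel change can be *reproduced* by some sequence. Liberatore [2021] reduces ten serial operators to sequences of three basic ones, and Schwind, Konieczny & Pino Pérez [2023] extend the postulates of Darwiche & Pearl to longer sequences. Both concern changes whose inputs are single sentences.

We show that Delgrande & Jin's central postulates describe exactly the possible net effects of serial revisions by compounds of the inputs formed with $\wedge$ and $\vee$, one of them the full conjunction. The reduction is expensive. In the worst case it needs every such compound, which for six inputs means 7,828,352 revisions. A TeamQueue revision by six sentences needs at most 64, and sometimes needs that many. If the agent may first be told the *negations* of the inputs, twelve revisions always suffice. In these results the serial operator is chosen to fit the parallel change. The lower bounds hold whichever operator is chosen.

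Sections 2 and 3 supply the background on serial and parallel revision. Section 4 gives the representation theorem, and Section 5 the bounds on length. Section 6 collects the results and lists some open questions. All proofs are in the appendix.

## 2 Background on serial belief revision

Let $L$ be a propositional language with finitely many atoms, $W$ its set of worlds, and $[\![B]\!]$ the set of models of $B$. We consider revision by consistent sentences only. Under the AGM postulates [Alchourrón *et al.*, 1985], a belief state $\Psi$ carries a total preorder (TPO) $\preccurlyeq_\Psi$ on $W$, and the beliefs held after revision by $B$ have $\min(\preccurlyeq_\Psi,[\![B]\!])$ as their models [Katsuno and Mendelzon, 1991]. We call the equivalence classes of a TPO its *levels*. Lower worlds are more plausible.

A *transition* is a pair $\langle\preccurlyeq,\preccurlyeq'\rangle$ of TPOs, the *prior* and the *posterior*. Most of the postulates we need restrict which worlds may improve their standing against which others.

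**Definition 1.** In a transition, $x$ *gains on* $y$ iff either $y\preccurlyeq x$ and $x\prec' y$, or $y\prec x$ and $x\preccurlyeq' y$.

Equivalently, the sign of the rank of $x$ minus the rank of $y$ decreases. So if $x$ gains on $y$ over a sequence of transitions, it does so in at least one of them.

The four postulates of Darwiche & Pearl [1997] (DP) require revision by $B$ to preserve the order within $[\![B]\!]$, the order within $[\![\neg B]\!]$, and any strict or weak preference for a $B$-world over a $\neg B$-world. Together they amount to:

> **(DP)** If $x$ gains on $y$, then $x\models B$ and $y\not\models B$.

**Definition 2.** A *$B$-move* is a transition that satisfies (DP). A *$B$-revision* is a $B$-move such that $\min(\preccurlyeq',W)=\min(\preccurlyeq,[\![B]\!])$.

Thus a serial operator $\ast$ satisfies the AGM and DP postulates iff every $\langle\preccurlyeq_\Psi,\preccurlyeq_{\Psi\ast B}\rangle$ is a $B$-revision. There are three standard examples.

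- *Natural* revision makes $\min(\preccurlyeq,[\![B]\!])$ the lowest level and changes nothing else [Boutilier, 1996].
- *Restrained* revision does the same and also breaks the remaining ties in favour of $B$-worlds [Booth and Meyer, 2006].
- *Lexicographic* revision places all $B$-worlds below all others [Nayak *et al.*, 2003].

## 3 Background on parallel belief revision

A parallel operator $\circledast$ takes a state and a finite set $S=\{A_1,\dots,A_n\}$ of sentences. We write $C$ for $\bigwedge S$ and assume throughout that $C$ is *contingent*, that is, consistent and not a tautology. The *type* of a world $x$ is $(S\mid x)=\{A\in S: x\models A\}$.

### 3.1 Postulates

Delgrande & Jin [2012] and Chandler & Booth [2025b] support the following constraints on the transition produced by revising by $S$.

> **(Conj)** $\min(\preccurlyeq',W)=\min(\preccurlyeq,[\![C]\!])$.
>
> **(PC3)** If $(S\mid y)\subseteq(S\mid x)$ and $x\prec y$, then $x\prec' y$.
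>
> **(PC4)** If $(S\mid y)\subseteq(S\mid x)$ and $x\preccurlyeq y$, then $x\preccurlyeq' y$.

The last two say that no world gains on a world whose type includes its own. We call a transition that satisfies all three a *PC transition for $S$*.

### 3.2 TeamQueue revision

A TeamQueue (TQ) aggregator [Booth and Chandler, 2019; Chandler and Booth, 2025a] combines TPOs $\preccurlyeq^1,\dots,\preccurlyeq^n$ into one, working from the bottom up. At each stage it selects a nonempty set $J$ of indices. If $R$ is the set of worlds not yet placed, the next level is
$$\bigcup_{i\in J}\min(\preccurlyeq^i,R).$$
The *Synchronous* aggregator (STQ) always selects every index.

**Definition 3.** A *TQ transition for $S$* is obtained from a prior $\preccurlyeq$ by

1. performing an $A_i$-revision $\langle\preccurlyeq,\preccurlyeq^i\rangle$ for each $i$;
2. forming a TQ aggregate $\preccurlyeq_\oplus$ of the results;
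3. performing a $C$-revision $\langle\preccurlyeq_\oplus,\preccurlyeq'\rangle$.

It is an *STQ transition* if step 2 uses STQ. It is *based on* $\ast$ if step 1 uses $\ast$.

Every transition produced by one of Chandler & Booth's TQ parallel revision operators has this form. They show that TQ transitions satisfy (Conj), (PC3) and (PC4) [2025b, Section 5].

## 4 Parallel revision via serialisation

**Definition 4.** A *serialisation* of $\langle\preccurlyeq,\preccurlyeq'\rangle$ with *inputs* $B_1,\dots,B_k$ is a sequence of TPOs $\preccurlyeq_0,\dots,\preccurlyeq_k$, running from $\preccurlyeq$ to $\preccurlyeq'$, in which each $\langle\preccurlyeq_{j-1},\preccurlyeq_j\rangle$ is a $B_j$-revision. Its *length* is $k$.

Nothing is gained by using different operators at different steps. Once loops are deleted, no TPO occurs twice, so all the steps belong to a single AGM and DP operator on TPOs.

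The inputs ought to be made from the material in $S$. A *positive compound* of $S$ is a sentence built from its members using $\wedge$ and $\vee$. A *Boolean compound* may also use $\neg$. We count compounds up to logical equivalence, and call a serialisation positive or Boolean when all its inputs are.

### 4.1 Revising by the members

The obvious inputs to try are those that the TQ construction itself uses, namely $C$ and the members of $S$. These suffice under a strengthening of Delgrande & Jin's Independence postulate:

> **(Str)** If $(S\mid y)\subsetneq(S\mid x)$ and $x\preccurlyeq y$, then $x\prec' y$.

Independence is the case in which $x\models C$. A PC transition satisfies (Str) automatically if its prior or posterior is a linear order.

**Proposition 1.** *Every PC transition that satisfies (Str) has a serialisation whose first input is $C$ and whose other inputs are members of $S$, possibly repeated.*

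Without (Str) this fails, as we see by adding a component to the circuit example of Konieczny & Pino Pérez [2000].

**Example 1.** A circuit has an adder, a multiplier and a divider. The atoms $A_1,A_2,A_3$ say that they work. We start with all worlds equally plausible and revise by $S=\{A_1,A_2,A_3\}$. Every STQ transition yields the same three levels: all components work; some but not all work; none works.

**Proposition 2.** *Every positive serialisation of the transition in Example 1 has $A_1\vee A_2\vee A_3$ among its inputs.*

So no sequence of DP revisions by the three reports and their conjunctions, however long, reproduces this change.

### 4.2 Revising by positive compounds

Once disjunction is admitted, nothing further is needed. A *full schedule* for $S$ is a list of its non-tautologous positive compounds, each occurring once, in which every compound precedes those strictly weaker than it. It necessarily begins with $C$. For two atoms, one full schedule is
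$$A\wedge B,\quad A,\quad B,\quad A\vee B.$$

**Theorem 1.** *For any transition and any full schedule for $S$, the following are equivalent.*

*(a) The transition satisfies (Conj), (PC3) and (PC4).*

*(b) It has a positive serialisation with $C$ among its inputs.*

*(c) It has a serialisation whose list of inputs is the given schedule.*

The postulates therefore express the DP constraints that survive when we know which sentences an agent was given, but not how they were ordered or positively combined.

The substantial implication is from (a) to (c). It rests on a decomposition lemma that we shall use twice. Say that a family $\mathcal E$ of sets of worlds *guards* a transition if every world $x$ belongs to some $E\in\mathcal E$ such that $x$ gains on no member of $E$. For $U\subseteq W$, a $U$-move is a move by a sentence whose set of models is $U$.

**Lemma 1.** *Let $\mathcal E$ guard a transition. List the unions of members of $\mathcal E$, other than $\varnothing$ and $W$, as $U_1,\dots,U_k$, without repetition and so that $U_i\subsetneq U_j$ implies $i<j$. Then the transition is the result of a $U_1$-move, followed by a $U_2$-move, and so on up to a $U_k$-move.*

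The lemma is an ordinal counterpart of the familiar "layer cake" decomposition of a function into its threshold sets. The difficulty is that a TPO supplies no distances by which to shift the worlds, while each move must preserve the order within the set being moved.

Theorem 1 treats one transition at a time. If belief states may record their recent inputs, a single serial operator handles all states and all input sets. For each $S$, fix an enumeration of its members and a full schedule $B_1,\dots,B_k$, and put
$$\sigma(S)=\langle C,\ A_1,\dots,A_n,\ A_n,\ B_1,\dots,B_k\rangle .$$
The initial entries identify $S$, with the repeated $A_n$ marking the end of the list.

**Corollary 1.** *An operator $\circledast$ satisfies (Conj), (PC3) and (PC4) iff there is an AGM and DP serial operator, on an enlarged set of states, under which the sequence $\sigma(S)$ leads from $\Psi$ to $\Psi\circledast S$ for every original state $\Psi$ and every $S$.*

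Some freedom in choosing the serial operator is unavoidable. Natural, restrained and lexicographic revision never create a tie, whereas STQ revision can, as it does in the proof of Theorem 3(b).

## 5 The cost of serialisation

The upper bounds below hold in every finite language. In the lower bounds, $S$ consists of $n$ atoms and the language has sufficiently many further atoms.

### 5.1 The general case

The Dedekind number $D_n$ counts the monotone Boolean functions of $n$ variables, and is at least $2^{\binom{n}{\lfloor n/2\rfloor}}$. Since positive compounds do not express the two constant functions, a full schedule has length at most $D_n-2$. The first values are
$$1,\quad 4,\quad 18,\quad 166,\quad 7579,\quad 7828352 .$$
One might expect most of these steps to be dispensable. In fact none is.

**Theorem 2.** *Let $n\ge1$.*

*(a) There is a PC transition for a set of $n$ atoms such that every positive serialisation of it uses all $D_n-2$ positive compounds.*

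*(b) For every $\ell$, there is a PC transition between linear orders, for a set of $n$ atoms, such that every positive serialisation of length less than $\ell$ uses all $D_n-2$ positive compounds.*

The worst-case length is thus exactly $D_n-2$. Part (b), with $\ell=D_n$, shows that this is not an artefact of ties, and that imposing (Str) does not reduce it. It also shows that, for $n\ge2$, the number of repetitions in Proposition 1 cannot be bounded in terms of $n$.

### 5.2 TeamQueue revision

TQ transitions need only a small part of the schedule.

**Theorem 3.**

*(a) Every TQ transition has a serialisation whose inputs are $C$ followed by disjunctions of nonempty subsets of $S$, each used at most once. Its length is at most $2^n$.*

*(b) For every $n\ge3$ there is a prior, and a set of $n$ atoms, for which every positive serialisation of the STQ transition based on lexicographic revision uses all these $2^n$ inputs. This holds whichever operator performs the final $C$-revision.*

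So $n+1$ serial revisions and one aggregation can do the work of $2^n$ positive serial revisions, and never more than that. The exponential saving depends on the underlying serial operator.

**Proposition 3.** *Every STQ transition based on natural or restrained revision has a positive serialisation of length at most $n+2$.*

### 5.3 Allowing negation

It may seem pointless to tell an agent $\neg A$ on the way to convincing her of $A$. But doing so separates the worlds into groups that can then be rearranged independently.

**Theorem 4.**

*(a) Every PC transition has a serialisation of length at most $2n$, with inputs*
$$\neg A_2,\ \dots,\ \neg A_n,\ C,\ A_1,\ \dots,\ A_n,$$
*where any inconsistent $\neg A_i$ is omitted.*

*(b) For every $n\ge2$, some PC transition for a set of $n$ atoms has no Boolean serialisation of length less than $2n-1$.*

Part (a) uses the classical idea of splitting a list and merging the pieces, as in radix sort and merge sort. Karpilovskij [2017, Theorem 4.5] gives a corresponding factorisation of permutations, and also uses counting to show that certain permutation classes cannot be factorised. Part (b) is proved by a weighted count, based on Kraft's inequality, that keeps track of the number of levels.

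## 6 Concluding comments

The table gives the worst-case length of a shortest serialisation, over all finite languages.

| Transitions | Permitted inputs | Length |
|---|---|---|
| STQ, $n=3$ | $C$ and members of $S$ | there may be no serialisation |
| PC with (Str), $n\ge2$ | $C$ and members of $S$ | finite, but unbounded |
| PC | positive compounds | $D_n-2$ |
| TQ, $n\ge3$ | positive compounds | $2^n$ |
| STQ based on natural or restrained revision | positive compounds | at most $n+2$ |
| PC, $n\ge2$ | Boolean compounds | $2n-1$ or $2n$ |

Parallel revision, as constrained by (Conj), (PC3) and (PC4), reaches no order that serial revision by positive compounds cannot reach. It can, however, get there in far fewer steps.

Three questions remain. First, we have not closed the gap of one step in Theorem 4. Secondly, our lower bounds concern compounds of $S$, and we do not know how far below $2n$ one can go with arbitrary sentences as inputs. Finally, the lower bounds use atoms outside $S$, and the costs may be smaller when the language has only $n$ atoms.

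## Appendix: proofs

We begin with two auxiliary lemmas. The first turns moves into revisions.

**Lemma 2.** *Suppose a transition satisfies (Conj) and results from moves with inputs $B_1,\dots,B_k$, all entailed by $C$. Then it has a serialisation with inputs $C,B_1,\dots,B_k$. If $B_1\equiv C$, the initial $C$ may be omitted.*

**Proof.** By prefixing a $C$-move that changes nothing, we may assume $B_1\equiv C$. Let $\preccurlyeq_0,\dots,\preccurlyeq_k$ be the TPOs visited, and put $M=\min(\preccurlyeq,[\![C]\!])$. For each $j\ge1$, alter $\preccurlyeq_j$ by making $M$ its lowest level and keeping the order on $W\setminus M$. By (Conj), this leaves $\preccurlyeq_k$ unchanged.

Pairs of worlds outside $M$ behave as before. In the first step, nothing gains on a member of $M$. A member of $M$ gains only on $\neg C$-worlds, since it was already strictly below every $C$-world outside $M$. So this step is a $C$-revision. In later steps, no comparison involving $M$ changes, and the lowest level is $M\subseteq[\![B_j]\!]$ both before and after. So these steps are revisions too. □

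Two types are *comparable* if one includes the other. A nonempty set of worlds is *rigid* in a transition if its members are tied in both the prior and the posterior, and any two of them are joined by a path within the set along which consecutive types are comparable.

**Lemma 3.** *Consider a positive serialisation of a transition.*

*(i) If two worlds have comparable types and compare in the same way in the prior and the posterior, they compare in that way throughout.*

*(ii) If $Q$ and $P$ are rigid and a member of $Q$ gains on a member of $P$, then some input is true throughout $Q$ and false throughout $P$.*

**Proof.** (i) If $(S\mid y)\subseteq(S\mid x)$, every positive compound true at $y$ is true at $x$. So $y$ never gains on $x$, and a gain of $x$ on $y$ could never be undone.

(ii) By (i), each of $Q$ and $P$ stays tied. At some step a member of $Q$ gains on a member of $P$, and hence every member of $Q$ gains on every member of $P$. Apply (DP). □

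### Proposition 1

**Proof.** Obtain $\preccurlyeq^+$ from $\preccurlyeq$ by breaking ties in favour of $A_1$, then $A_2$, and so on. These steps are $A_i$-moves. Obtain $\preccurlyeq^-$ from $\preccurlyeq'$ by breaking ties *against* $A_1$, then $A_2$, and so on. The reversals of these steps are $A_i$-moves, leading from $\preccurlyeq^-$ to $\preccurlyeq'$.

By (PC3) and (PC4), the prior and posterior agree on worlds of the same type. Hence $\preccurlyeq^+$ and $\preccurlyeq^-$ have the same levels, each consisting of worlds of one type. Pass from the first order to the second by repeatedly swapping adjacent levels that $\preccurlyeq^-$ orders the other way. No pair is swapped twice.

Suppose a swap takes the level of $x$ below that of $y$. Then $y\prec^+x$ and $x\prec^-y$, so $y\preccurlyeq x$ and $x\preccurlyeq'y$. The two types differ, since $\preccurlyeq^+$ and $\preccurlyeq^-$ agree within a type. Moreover, (Str) excludes $(S\mid x)\subsetneq(S\mid y)$. So some $A_i$ is true at $x$ and false at $y$, and the swap is an $A_i$-move. Now apply Lemma 2. □

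### Proposition 2

**Proof.** From the flat prior, the only $A_i$-revision has levels $[\![A_i]\!]$ and $[\![\neg A_i]\!]$. The STQ aggregate has levels $[\![\bigvee S]\!]$ and $[\![\neg\bigvee S]\!]$. Its only $C$-revision is the order described in Example 1.

The middle level is rigid, because each of its types includes a singleton and any two singletons lie in a two-element type. Its members gain on any world of empty type. By Lemma 3(ii), some input is true at all three singleton types. The only such positive compound is $\bigvee S$. □

### Lemma 1

**Proof.** Let $N=|W|$, and let $r,r':W\to\{1,\dots,N\}$ give the level numbers of worlds in the prior and the posterior. For $t\in\{1,\dots,N\}$, $E\in\mathcal E$ and $x\in W$, define
$$p_E(t)=\min\Big(\{N+t\}\cup\Big\{r(y)-\frac{r'(y)-t}{N}\ :\ y\in E,\ r'(y)\ge t\Big\}\Big),$$
$$p_x(t)=\max\{p_E(t): x\in E\in\mathcal E\}.$$
Informally, $p_x(t)$ is where a world like $x$ would have to start in order to finish at level $t$. These functions have three properties.

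1. *Each $p_x$ is strictly increasing.* Every term in the definition of $p_E(t+1)$ has a strictly smaller counterpart in that of $p_E(t)$.

2. *$p_x(r'(x))=r(x)$.* Taking $y=x$ shows that $p_E(r'(x))\le r(x)$ whenever $x\in E$. Now choose $E\ni x$ such that $x$ gains on no member of $E$. For $y\in E$, if $r'(y)=r'(x)$ then $r(y)\ge r(x)$, and if $r'(y)>r'(x)$ then $r(y)\ge r(x)+1$. The fraction subtracted is less than $1$, so $p_E(r'(x))=r(x)$.

3. *For any real $s$, the sets $\{x:p_x(t)>s\}$ and $\{x:p_x(t)\ge s\}$ are unions of members of $\mathcal E$.* This holds because $p_x$ is defined as a maximum.

Put $U_0=\varnothing$. For $0\le j\le k$, define
$$a_j(t)=\max_{x\notin U_j}p_x(t),\qquad c_j(t)=\min_{0\le i\le j}a_i(t),\qquad h_j(x,t)=\min\{p_x(t),c_j(t)\}.$$
All of these are strictly increasing in $t$. Let $\preccurlyeq_j$ order the worlds by the values $h_j(x,r'(x))$.

*The endpoints are correct.* We have $h_0(x,t)=p_x(t)$, so $\preccurlyeq_0$ is the prior by property 2. Next fix $t$ and let $s=\min_xp_x(t)$. By property 3, $\{x:p_x(t)>s\}$ is $U_i$ for some $0\le i\le k$. Hence $c_k(t)\le a_i(t)=s$, and $h_k(x,t)=c_k(t)$ for every $x$. As $c_k$ is strictly increasing, $\preccurlyeq_k$ is the posterior.

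*Step $j$ is a $U_j$-move.* We have $h_j(x,t)=\min\{h_{j-1}(x,t),a_j(t)\}$. So no value rises, and the values of worlds outside $U_j$ are unchanged. Such worlds therefore gain on nothing. It remains to show that the order within $U_j$ is preserved.

Call $t$ *active* if $a_j(t)<c_{j-1}(t)$. If $t$ is not active, then $h_j(\cdot,t)=h_{j-1}(\cdot,t)$. If $t$ is active, the set
$$V=\{x:p_x(t)\ge c_{j-1}(t)\}$$
is included in $U_j$. By property 3 and the ordering of the list, $V=U_i$ for some $0\le i\le j$. The definition of $V$ gives $a_i(t)<c_{j-1}(t)$, which is impossible for $i<j$. So $V=U_j$. Consequently, for active $t$,
$$h_e(x,t)=c_e(t)\qquad\text{for all }x\in U_j\text{ and }e\in\{j-1,j\}.$$

Now take $x,y\in U_j$. If neither $r'(x)$ nor $r'(y)$ is active, neither value changes. Otherwise suppose, by symmetry, that $r'(x)$ is active. For $e\in\{j-1,j\}$ we then have $h_e(x,r'(x))=h_e(y,r'(x))$. Since $h_e(y,\cdot)$ is strictly increasing, $\preccurlyeq_e$ compares $x$ and $y$ as $r'$ does. So the comparison is the same before and after the step. □

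### Theorem 1

**Proof.** (c) implies (b), since a full schedule begins with $C$.

Assume (b). If $(S\mid y)\subseteq(S\mid x)$, no positive compound is true at $y$ and false at $x$. So $y$ gains on $x$ at no step, which gives (PC3) and (PC4). Every input is entailed by $C$, so the order on $[\![C]\!]$ never changes. The revision by $C$ therefore makes $\min(\preccurlyeq,[\![C]\!])$ the lowest level. Each later input is true throughout this level and so leaves it lowest. This gives (Conj).

Assume (a). Let $\mathcal E=\{[\![\bigwedge X]\!]:X\subseteq S\}$, with $\bigwedge\varnothing=\top$. By (PC3) and (PC4), a world $x$ gains on no model of $\bigwedge(S\mid x)$, so $\mathcal E$ guards the transition. The unions of members of $\mathcal E$, other than $\varnothing$ and $W$, are exactly the model sets of the non-tautologous positive compounds. Lemma 1 yields moves that follow the given schedule. The first is by $C$, so Lemma 2 gives (c). □

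### Corollary 1

**Proof.** The right-to-left direction follows from Theorem 1.

For the converse, call $\langle C,A_1,\dots,A_n,A_n\rangle$ the *header* of $S$. The $A_i$ are distinct, so a sequence begins with at most one header, and the header determines $S$.

Let $\preccurlyeq^\circ$ be the natural revision of $\preccurlyeq_\Psi$ by $C$. Then $\langle\preccurlyeq^\circ,\preccurlyeq_{\Psi\circledast S}\rangle$ is a PC transition: its two TPOs share their lowest level, and all other pairs behave as in the original transition. Choose a serialisation of it with inputs $B_1,\dots,B_k$.

The enlarged set of states consists of the pairs $(\Psi,w)$, where $w$ is a finite sequence of consistent sentences with no prefix of the form $\sigma(S)$. We identify $\Psi$ with $(\Psi,\langle\rangle)$. Revising $(\Psi,w)$ by $B$ gives $\Psi\circledast S$ if $wB=\sigma(S)$, and gives $(\Psi,wB)$ otherwise.

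If $wB$ is the header of $S$ followed by $B_1,\dots,B_j$, with $1\le j<k$, assign to $(\Psi,wB)$ the TPO reached after $j$ steps of the chosen serialisation. In all other cases, assign to it the natural revision by $B$ of the TPO of $(\Psi,w)$. The header then leads to $\preccurlyeq^\circ$, since natural revision by a sentence already believed changes nothing. So every step is a revision in the sense of Definition 2. □

### Theorem 2

We specify transitions on disjoint *blocks* of worlds. With enough further atoms, there are as many worlds of each type as we need. To obtain a transition on $W$, use the following arrangement in both TPOs: a fresh $C$-world alone at the bottom, then the blocks in a fixed order, then the unused worlds in a fixed linear order. The result satisfies (Conj). It satisfies (PC3) and (PC4) provided each block does.

**Proof.** The positive compounds of $n$ atoms correspond to the upward closed families $\mathcal U$ of types with $S\in\mathcal U$ and $\varnothing\notin\mathcal U$. Write $B_{\mathcal U}$ for the compound true at exactly the types in $\mathcal U$. We use one block $P\cup Q$ for each $\mathcal U$. The types in $Q$ lie in $\mathcal U$, those in $P$ do not, and the only gains are of members of $Q$ on members of $P$. Thus (PC3) and (PC4) hold.

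(a) Let $Q$ contain one world of each type in $\mathcal U$, and $P$ one world of each other type. In the prior, $P\cup Q$ is one level. In the posterior it splits into $Q$ below $P$. Both sets are rigid, being connected through the types $S$ and $\varnothing$ respectively. By Lemma 3(ii), $B_{\mathcal U}$ is an input.

(b) Let $X_1,\dots,X_u$ be the types in $\mathcal U$, and $Y_1,\dots,Y_v$ the others. Let $Q$ and $P$ be linearly ordered sets whose types run through $\ell$ periods of, respectively,
$$S,X_1,S,X_2,\dots,S,X_u\qquad\text{and}\qquad\varnothing,Y_1,\varnothing,Y_2,\dots,\varnothing,Y_v .$$
The prior puts all of $P$ below all of $Q$. The posterior puts all of $Q$ below all of $P$, keeping the internal orders. Consecutive types are comparable, so by Lemma 3(i) these internal orders never change in a positive serialisation.

Call the first world of each period a *leader*. Each of the $\ell$ leaders of $Q$ must at some step gain on each of the $\ell$ leaders of $P$. We claim that a step with input $B\not\equiv B_{\mathcal U}$ accounts for at most $\ell$ of these $\ell^2$ gains.

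Suppose $B$ is false at some $X_i$. Fix $y\in P$. The members of $Q$ that gain on $y$ in this step form an interval of $Q$, since a world strictly between two of them starts strictly above $y$ and ends strictly below it. By (DP), this interval has no world of type $X_i$, so it contains at most one leader.

Otherwise $B$ is true at some $Y_i$. Fix $x\in Q$. The members of $P$ on which $x$ gains likewise form an interval. It has no world of type $Y_i$, so it contains at most one leader.

This proves the claim. A positive serialisation that omits $B_{\mathcal U}$ therefore has length at least $\ell$. □

### Theorem 3

**Proof.** (a) We show that $\mathcal E=\{W,[\![A_1]\!],\dots,[\![A_n]\!],[\![C]\!]\}$ guards the transition. Lemmas 1 and 2 then give the result.

If $x\models C$, then $x$ gains on no $C$-world, by (PC3) and (PC4). Suppose $x\not\models C$. Let $i$ be an index, selected at the stage when $x$ was placed, for which $x$ was $\preccurlyeq^i$-minimal among the remaining worlds. All such minimal worlds were placed together. So $x\preccurlyeq_\oplus y$ implies $x\preccurlyeq^iy$, and $x\prec_\oplus y$ implies $x\prec^iy$.

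Hence $x$ gains on nothing in passing from $\preccurlyeq^i$ to $\preccurlyeq_\oplus$. Nor does it gain in the final $C$-revision. Any overall gain by $x$ is therefore made in the $A_i$-revision $\langle\preccurlyeq,\preccurlyeq^i\rangle$. If $x\models A_i$, it gains on no member of $[\![A_i]\!]$. Otherwise it gains on no member of $W$.

(b) For each $J$ with $\varnothing\ne J\subsetneq S$, take a fresh world $y_J$ of type $S\setminus J$, and a set $Q_J$ of fresh worlds, one of each nonempty type included in $J$. Enumerate these subsets as $J_1,\dots,J_d$. Let the prior have levels
$$\{y_{J_1}\},\ Q_{J_1},\ \dots,\ \{y_{J_d}\},\ Q_{J_d},\ R,$$
where $R$ consists of all remaining worlds and contains every type. Note that $[\![C]\!]\subseteq R$.

Lexicographic revision by $A\in S$ puts the $A$-worlds first, in their prior order. Suppose that the aggregation has placed exactly the worlds preceding $y_J$ in the prior. The minimal remaining worlds in the revision by $A$ are then $Q_J\cap[\![A]\!]$ if $A\in J$, and $\{y_J\}$ otherwise. By induction, the aggregate has levels
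$$\{y_{J_1}\}\cup Q_{J_1},\ \dots,\ \{y_{J_d}\}\cup Q_{J_d},\ R\cap[\![\textstyle\bigvee S]\!],\ R\setminus[\![\bigvee S]\!].$$
All $C$-worlds are tied. So every $C$-revision moves them to the bottom and changes nothing else.

We now apply Lemma 3(ii) three times.

- Each $Q_J$ is rigid, being connected through the type $J$, and its members gain on $y_J$. So some input is true at $\{A\}$ for all $A\in J$ and false at $S\setminus J$. By monotonicity it is $\bigvee J$.
- Let $R^\circ$ consist of the worlds in $R$ whose type is neither $\varnothing$ nor $S$. Since $n\ge3$, it is rigid, as in Proposition 2. Its members gain on the worlds of empty type, so $\bigvee S$ is an input.
- The $C$-worlds gain on the members of $R^\circ$. So some input is false at every type other than $S$, and this input is $C$.

These are $(2^n-2)+2=2^n$ inequivalent inputs. □

### Proposition 3

**Proof.** Let $M_i=\min(\preccurlyeq,[\![A_i]\!])$. The lowest level of $\preccurlyeq_\oplus$ is $G=\bigcup_iM_i$. For natural revision, the remaining worlds keep their prior order.

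For restrained revision, let $K$ be the lowest level of the prior restricted to the worlds not yet placed. The $i$th order contributes $K\cap[\![A_i]\!]$ if this is nonempty, and $K$ otherwise. So on $W\setminus G$ the aggregate is the prior with some levels split in favour of $\bigvee S$.

Let $\rho_1>\dots>\rho_d$ be the distinct prior ranks of the $M_i$. Let $J_e$ be the set of indices $i$ for which $M_i$ has rank at least $\rho_e$, and put
$$B_e=\bigvee_{i\in J_e}A_i,\qquad G_e=\bigcup_{i\in J_e}M_i .$$
For $e=1,\dots,d-1$ in turn, lower $G_e$ into the level of prior rank $\rho_{e+1}$. Just before step $e$, the set $G_e$ lies in the level of prior rank $\rho_e$, and every other $B_e$-world lies strictly higher. So step $e$ is a $B_e$-move.

After these steps, $G=G_d$ is the set of minimal models of $B_d\equiv\bigvee S$. One $B_d$-move makes it the lowest level and performs any required splits, yielding $\preccurlyeq_\oplus$. A $C$-move yields $\preccurlyeq'$. Lemma 2 adds one step, for a total of $d+2\le n+2$. □

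### Theorem 4

**Proof of (a).** For $1\le j\le n$, define a TPO $\sqsubseteq_j$ as follows. If two worlds disagree on some $A_i$ with $i>j$, take the largest such $i$ and put the world that falsifies $A_i$ lower. Otherwise compare them by $\preccurlyeq'$. Thus $\sqsubseteq_n$ is the posterior. Define $\sqsubseteq_0$ like $\sqsubseteq_1$, but with $\preccurlyeq$ in place of $\preccurlyeq'$.

Lexicographic revisions by $\neg A_2,\dots,\neg A_n$ lead from the prior to $\sqsubseteq_0$. An inconsistent $\neg A_i$ distinguishes no worlds and can be skipped.

Suppose $x$ gains on $y$ from $\sqsubseteq_0$ to $\sqsubseteq_1$. Then they agree on $A_2,\dots,A_n$, and $x$ gains on $y$ in the original transition. By (PC3) and (PC4), some member of $S$ is true at $x$ and false at $y$. It must be $A_1$, so this step is an $A_1$-move.

For $j\ge2$, the orders $\sqsubseteq_{j-1}$ and $\sqsubseteq_j$ differ only on pairs whose largest index of disagreement is $j$. In such a pair the $A_j$-world starts strictly higher, so only it can gain. This step is therefore an $A_j$-move.

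Finally, $\sqsubseteq_0$ agrees with the prior on $[\![C]\!]$, so $\langle\sqsubseteq_0,\preccurlyeq'\rangle$ satisfies (Conj). Apply Lemma 2 to it. □

**Proof of (b).** Put $m=2^n$ and $k=2n-2$. Suppose that, in every finite language, every PC transition for $n$ atoms has a Boolean serialisation of length at most $k$. Adding idle moves, we may take each to result from exactly $k$ moves. We show that there are too many transitions for this.

*Step 1: a large family of transitions.* Fix a positive integer $q$. Take a block $V$ of worlds $w(X,a,b)$, where $X\subseteq S$ is the type and $a,b\in\{1,\dots,q\}$. The prior orders $V$ lexicographically by $(a,b)$, and so has $q^2$ levels.

Let $N=3q(q+n)$, and divide $\{1,\dots,N\}$ into $q+n$ consecutive intervals of length $3q$. Consider the functions $\rho:V\to\{1,\dots,N\}$ that, for each $X$ and $a$, send $w(X,a,1),\dots,w(X,a,q)$ in strictly increasing order into interval number $a+n-|X|$. There are
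$$\binom{3q}{q}^{mq}$$
such functions. Each induces a posterior on $V$ that preserves the order within each type. If $(S\mid y)\subsetneq(S\mid x)$ and $x\preccurlyeq y$, then $x$ is sent to an earlier interval than $y$. So (PC3) and (PC4) hold, and we extend to a PC transition on $W$ as in the proof of Theorem 2. Moves on $W$ restrict to moves on $V$, so we now work on $V$.

*Step 2: a weighted count of moves.* Write $\lambda(\sqsubseteq)$ for the number of levels of a TPO. For $z>0$, let $\eta=\sqrt{1+z}-1$ and $f(z)=\min\{\eta,\eta^2\}$. We claim that, for any $\sqsubseteq$ and $B$,
$$\sum_{\sqsubseteq'}z^{-\lambda(\sqsubseteq')}\le f(z)^{-\lambda(\sqsubseteq)},\tag{1}$$
where $\sqsubseteq'$ ranges over the results of $B$-moves from $\sqsubseteq$.

Let $u$ and $v$ be the numbers of levels of $\sqsubseteq$ that meet $[\![B]\!]$ and $[\![\neg B]\!]$ respectively. Then $\lambda(\sqsubseteq)\le u+v\le2\lambda(\sqsubseteq)$.

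Encode $\sqsubseteq'$ by reading its levels upwards, writing $+$ for a level containing only $B$-worlds, $-$ for one containing only $\neg B$-worlds, and $\pm$ for one containing both. The word determines $\sqsubseteq'$, since the move preserves the order on each side. Give these letters weights $1,1,2$. Every word that arises has total weight $u+v$, so none is a proper prefix of another.

Draw letters independently with probabilities $\eta/z$, $\eta/z$ and $\eta^2/z$, which sum to $1$. The random sequence begins with the word of $\sqsubseteq'$ with probability $\eta^{u+v}z^{-\lambda(\sqsubseteq')}$. These events are disjoint, so the sum in (1) is at most $\eta^{-(u+v)}$. This is at most $\eta^{-\lambda(\sqsubseteq)}$ when $\eta\ge1$, and at most $\eta^{-2\lambda(\sqsubseteq)}$ when $\eta<1$. This proves (1).

*Step 3: iterating the count.* Fix $k$ inputs, and let $\mathcal R$ be the set of TPOs on $V$ reachable from the prior by moves with those inputs. Writing $f^k$ for the $k$th iterate of $f$, repeated use of (1) gives
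$$\sum_{\sqsubseteq\in\mathcal R}z^{-\lambda(\sqsubseteq)}\le \big(f^k(z)\big)^{-q^2}.$$

Take $z=2^{m/2}-1$. For $i\ge1$ we have $f(2^{2^i}-1)=2^{2^{i-1}}-1$. Hence $f^{n-1}(z)=1$, and $f^n(z)=3-2\sqrt2$, which lies between $5/32$ and $1/4$. For $0<s\le1/4$,
$$\frac{s^2}{5}\le f(s)=\frac{s^2}{(1+\sqrt{1+s})^2}\le s .$$
So $f(s)/5\ge(s/5)^2$ in each of the remaining $n-2$ iterations, and
$$f^k(z)\ge5\cdot32^{-2^{n-2}}>2^{-5m/4}.$$

*Step 4: comparing the counts.* A TPO with $\lambda$ levels is induced by exactly $\binom N\lambda$ functions into $\{1,\dots,N\}$, and $\binom N\lambda\le(1+z)^Nz^{-\lambda}$. The number of functions that induce a member of $\mathcal R$ is therefore at most
$$(1+z)^N\big(f^k(z)\big)^{-q^2}\le2^{mN/2+5mq^2/4}.$$
There are $2^{mk}$ lists of $k$ Boolean compounds. Our supposition thus implies that, for every $q$,
$$\binom{3q}{q}^{mq}\le2^{\,mk+3mq(q+n)/2+5mq^2/4}.$$
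Take $mq^2$-th roots and let $q\to\infty$. Since $\binom{3q}{q}^{1/q}\to27/4$, we obtain $27/4\le2^{11/4}$, that is, $3^{12}\le2^{19}$. But $3^{12}=531441$ and $2^{19}=524288$, a contradiction. □
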